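\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,url}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\St}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}

\title{Guessing a password with memory over a noisy channel\\
(on the effect of where the erasures fall)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A listener overhears a damaged copy of a string and tests candidates
until the original is found. For i.i.d.\ characters and an erasure
channel, Christiansen, Duffy, du Pin Calmon and M\'edard proved a
large deviation principle for the number of tests, the guesswork. We
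extend their theorem to stationary sources that satisfy a two-sided
decoupling condition, and to channels that may also substitute, delete
or insert characters. The channel's states, known to the listener and
independent of the source, need only satisfy a process-level large
deviation principle. Neither convexity nor differentiability is
assumed. The theorem follows from a finite-length estimate of the
probability that the $n$th guess succeeds, valid for every $n$ and
every sequence of states. For $\psi$-mixing sources, which include
irreducible aperiodic hidden Markov sources, the estimate is accurate
up to polynomial factors in the probability and in $n$, and this order
of accuracy is best possible. Among irreducible aperiodic Markov
sources, we show that the proportion of erasures determines the rate
function only in the i.i.d.\ case, and that a burst of erasures can be
either harder or easier to fill in than as many scattered ones.
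\end{abstract}

\section{Introduction}

This paper determines how hard it is to guess a partly overheard
string whose characters depend on one another. Suppose that an
eavesdropper picks up half of a passphrase from a wireless link and
can test completions one at a time. If the characters are independent,
it is immaterial which half was heard. If they are not, each received
character says something about its neighbors, and hearing every second
character is a different matter from hearing the first half. What is
the distribution of the number of tests, and which features of the
noise does it depend on?

Christiansen, Duffy, du Pin Calmon and M\'edard \cite{CDCM13} answered
this for i.i.d.\ characters. If the proportion of erasures satisfies a
Large Deviation Principle (LDP) with a convex rate function, so does
the scaled logarithm of the guesswork, and its scaled Cumulant
Generating Function (sCGF) is obtained by composing those of the noise
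and the source. Their proof identifies the erased characters with a
shorter string from the same source, which is not possible when the
source has memory.

We work under a decoupling condition, Assumption \ref{ass:source},
with a channel whose states are known to the listener and independent
of the source. Theorem \ref{thm:local} bounds the probability that the
guesswork equals $n$ from above and below, for every string length,
every $n$ and every state sequence. For $\psi$-mixing sources the two
bounds agree up to factors polynomial in the length, applied to the
probability and to $n$. Theorem \ref{thm:ldp} deduces the LDP, with
its rate function and sCGF, under a hypothesis on the states that is
implied by any process-level LDP. It contains the theorem of
\cite{CDCM13} and removes its convexity hypothesis. When source and
noise are jointly stationary and $\psi$-mixing, Corollary
\ref{cor:poly} shows that the rate function gives the individual
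probabilities of the guesswork to within polynomial factors, away from
the upper end of its domain. This covers deletion channels, on which
the listener does not learn where the losses occurred. Proposition
\ref{prop:markov} evaluates the sCGF for irreducible aperiodic Markov
sources with two-state Markov erasures, and shows that for these
sources no formula in terms of the number of erasures survives outside
the i.i.d.\ case.

The closest later result is that of Li \cite{Li19}, who extended the
LDP of Christiansen and Duffy \cite{CD13} to guesswork with side
information. It assumes that the sCGF exists and is continuously
differentiable on $(-1,\infty)$. Here existence is proved and
differentiability can fail. On the other hand, \cite{Li19} needs no
decoupling, so neither theorem contains the other. Girish, Motter and
Telatar \cite{GMT26} point out that Li's hypothesis is hard to verify
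for sources with memory. They compute tail exponents for i.i.d.\ pairs
by the method of types, and note that in that setting the method also
gives bounds matching up to polynomial factors. Beirami et al.\
\cite{BCCDM19} prove finite-length bounds for i.i.d.\ sources without
side information. The LDP of \cite{CDCM13} is applied to decoding in
\cite{DMA22}, and the Shannon entropy of erased characters of a source
with memory is studied in \cite{VW08}.

Several of our tools are borrowed. The decoupling condition is of the
type introduced by Pfister \cite{Pfister02}, and concatenating words
to obtain LDPs without differentiability is an established method
\cite{Pfister02,CJPS19,CR23}. The comparison between guesswork and
R\'enyi entropy follows Ar{\i}kan \cite{Arikan96}. The block averaging
in Proposition \ref{prop:limit} is standard for asymptotically
additive sequences \cite{FH10}, and the passage through a joint LDP in
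Theorem \ref{thm:ldp} follows \cite{CDCM13}. The main new step is
Lemma \ref{lem:path}. It lets us interpolate between two positions in
the guessing order by cutting the string only once, so that the cost
of decoupling is paid a bounded number of times.

\section{Guesswork, sources with memory and noisy channels}

Let $\A$, $\B$ and $\St$ be finite sets of characters, output symbols
and channel states, with $|\A|=m\geq2$. Let $\{U_i\}_{i\in\mathbb Z}$
be a stationary process, with values in any measurable space, that
carries the randomness hidden from the listener. The $i$th character
is $X_i=\xi(U_i)\in\A$, and the string is $W_k=X_1\cdots X_k$. If the
channel is in state $\sigma$ at time $i$, it emits $z(\sigma,U_i)$, a
possibly empty word over $\B$ of length at most $\ell$. The measurable
maps $\xi$ and $z$ are fixed. The state sequence $S=S_1\cdots S_k$ is
independent of $\{U_i\}$, and its law may depend on $k$ in any way.
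The listener sees $S$ and the concatenation
\[
Y_k=z(S_1,U_1)\cdots z(S_k,U_k).
\]
The guesswork $G_k$ is the position of $W_k$ when $\A^k$ is listed in
decreasing order of conditional probability given $(S,Y_k)$. Its law
does not depend on how ties are broken.

The \emph{erasure channel} has $\St=\{0,1\}$, $z(0,U_i)=X_i$ and
$z(1,U_i)={?}$. We write $N_k=S_1+\cdots+S_k$ for the number of
erasures. Substitutions, deletions, insertions and erasures that
depend on the data are obtained by including the corresponding noise
variables in $U_i$.

\begin{assumption}
\label{ass:source}
For every $b\geq1$ there are $c_b\geq0$ and an integer $\tau_b\geq0$
such that
\[
e^{-c_b}P(A)P(B)\leq P(A\cap B)\leq e^{c_b}P(A)P(B)
\]
for all $A\in\sigma(U_1,\ldots,U_b)$ and $B\in\sigma(U_j:j>b+\tau_b)$,
and
\[
L_b:=c_b+\tau_b+\log(b+1)=o(b).
\]
\end{assumption}

For a $\psi$-mixing process the ratio $P(A\cap B)/(P(A)P(B))$ tends to
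$1$ uniformly as the gap grows, so $c_b$ and $\tau_b$ can be taken
constant and $L_b=O(\log(b+1))$. Stationary irreducible aperiodic
finite Markov chains are $\psi$-mixing, even if some transitions are
forbidden, and through $\xi$ they give hidden Markov sources.
Stationary Gibbs measures of absolutely summable interactions on a
finite alphabet satisfy the assumption with $\tau_b=0$ and $c_b=o(b)$
\cite{Pfister02}.

The study of guesswork began with Massey \cite{Massey94}. Its moments
were related to R\'enyi entropy in \cite{Arikan96,MS04,PS04,HS11}. Write
$\Lambda^*(x)=\sup_{\alpha\in\R}(\alpha x-\Lambda(\alpha))$. The
result that we improve is the following.

\begin{proposition}[\cite{CDCM13}, Theorem 1]
\label{prop:old}
Let i.i.d.\ characters be sent over the erasure channel. Put
$\Lambda_G(\alpha)=(1+\alpha)\log\sum_aP(X_1=a)^{1/(1+\alpha)}$ for
$\alpha>-1$ and $\Lambda_G(\alpha)=\log\max_aP(X_1=a)$ otherwise. If
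$\{N_k/k\}$ satisfies an LDP with convex rate function $I_N$ and sCGF
$\Lambda_N$, then $\{k^{-1}\log G_k\}$ satisfies an LDP with convex
rate function
$\inf_{y\in[0,1]}(y\Lambda_G^*(x/y)+I_N(y))$, and its sCGF is
$\Lambda_N(\Lambda_G(\alpha))$.
\end{proposition}

We need some notation. A \emph{table} is a finitely supported,
non-zero function $T(x,y)\geq0$ of a row $x$ and a column $y$. For
real $r>0$, let $T\dn(r,y)$ be the $\lceil r\rceil$th largest entry of
column $y$, or $0$ if there are too few rows. Put
\[
q_T(r)=\sum_yT\dn(r,y),\qquad \varphi_T(t)=\log q_T(e^t),\quad t\in\R.
\]
Both functions are non-increasing. Throughout, $\theta$ stands for
$1+\alpha$. Define
\[
\Lambda_T(\alpha)=
\begin{cases}
\log\sum_y\big(\sum_xT(x,y)^{1/\theta}\big)^{\theta}&\text{if }\alpha>-1,\\
\log\sum_y\max_xT(x,y)&\text{if }\alpha\leq-1.
\end{cases}
\]
This function is continuous, non-decreasing and convex, because
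$\theta\log\sum_xT(x,y)^{1/\theta}$ has these properties for each
non-zero column. For the product table
$(T\otimes T')((x,x'),(y,y'))=T(x,y)T'(x',y')$ we have
\begin{equation}
\label{eq:product}
\Lambda_{T\otimes T'}=\Lambda_T+\Lambda_{T'},\qquad
q_{T\otimes T'}(rr')\geq q_T(r)q_{T'}(r').
\end{equation}
The inequality holds because column $(y,y')$ has
$\lceil r\rceil\lceil r'\rceil$ entries that are at least
$T\dn(r,y)\,{T'}\dn(r',y')$, whenever this product is positive.

For $s\in\St^k$, let $P_s(x,y)$ be the joint law of $(W_k,Y_k)$ when
the states are $s$. For empty $s$ it is a single entry equal to $1$.
We write $q_s,\varphi_s,\Lambda_s$ for the functions attached to $P_s$.
Then
\[
P(G_k=n\mid S=s)=q_s(n).
\]
For $\alpha>-1$, $\Lambda_s(\alpha)$ is $\alpha$ times Arimoto's
conditional R\'enyi entropy \cite{Arimoto77} of order $1/\theta$. In
particular $|\Lambda_s(\alpha)|\leq|\alpha|k\log m$.

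For continuous functions $\Lambda$ that are constant on
$(-\infty,-1]$, define
\[
\|\Lambda\|=\sup_{\alpha\geq-1}\frac{|\Lambda(\alpha)|}{1+\theta},
\qquad
h_\Lambda(t)=\inf_{\alpha\geq-1}\big(\Lambda(\alpha)-\theta t\big).
\]
The functions of finite norm form a Banach space, and
$\|\Lambda_s\|\leq k\log m$. The function $h_\Lambda$ is concave and
non-increasing, and $h_{k\Lambda}(t)=kh_\Lambda(t/k)$. Directly from
the definitions,
\begin{gather}
h_\Lambda(t)=-t-\Lambda^*(t)\quad\text{for }t\geq0,\label{eq:h}\\
\|\Lambda'-\Lambda\|\leq\delta\ \Longrightarrow\
h_{\Lambda'}(t)\geq h_\Lambda(t+\delta)-\delta\quad\text{for }t\in\R.
\label{eq:stable}
\end{gather}

\section{Guesswork given the channel output - General Results}

\subsection{A fixed sequence of states}

The first theorem requires nothing of the state sequence.

\begin{theorem}
\label{thm:local}
Under Assumption \ref{ass:source}, there is a constant $C$, depending
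only on $m$, $\ell$ and $|\B|$, such that for all $k\geq1$,
$s\in\St^k$ and integers $n\geq1$,
\begin{equation}
\label{eq:local}
\frac1n\exp\big(-\Lambda_s^*(\log n+CL_k)-2CL_k\big)
\leq P(G_k=n\mid S=s)\leq
\frac1n\exp\big(-\Lambda_s^*(\log n)\big).
\end{equation}
\end{theorem}

By \eqref{eq:h}, this is the same as
\begin{equation}
\label{eq:localh}
h_{\Lambda_s}(\log n+CL_k)-CL_k\leq\log q_s(n)\leq h_{\Lambda_s}(\log n).
\end{equation}
Thus the guesswork distribution is nearly concave on a log--log plot.
The proof uses three lemmas. Until it is complete, constants in
$O(\cdot)$ depend only on $m$, $\ell$ and $|\B|$.

For an integer $D\geq1$, write $T\preceq_DT'$ if there is a relation
$\sim$ between the rows of $T$ and those of $T'$, and another between
their columns, such that every row and column of either table has at
most $D$ partners and
\[
T(x,y)\leq D\sum_{x'\sim x}\ \sum_{y'\sim y}T'(x',y')
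\quad\text{for all }x,y.
\]

\begin{lemma}
\label{lem:compare}
If $T\preceq_DT'$, then $q_T(r)\leq D^3q_{T'}(r/D^2)$ for $r>0$, and
$\Lambda_T(\alpha)\leq\Lambda_{T'}(\alpha)+4(1+\theta)\log D$ for
$\alpha\geq-1$.
\end{lemma}

\begin{IEEEproof}
Fix $y$. Mark the row $x$ if $T'(x',y')>{T'}\dn(r/D^2,y')$ for some
$x'\sim x$ and $y'\sim y$. At most $D^2(\lceil r/D^2\rceil-1)<r$ rows
are marked. Bounding the entries in the other rows gives
\begin{equation}
\label{eq:column}
T\dn(r,y)\leq D^2\sum_{y'\sim y}{T'}\dn(r/D^2,y').
\end{equation}
Summing over $y$ proves the first claim.

For $\theta>0$, bound the sum in \eqref{eq:column} by $D$ times its
largest term, raise to the power $1/\theta$ and sum over integers
$r\geq1$. Each value of $\lceil r/D^2\rceil$ occurs $D^2$ times and
there are at most $D$ columns $y'$, so
\[
\Big(\sum_xT(x,y)^{1/\theta}\Big)^\theta\leq
D^{3+3\theta}\sum_{y'\sim y}\Big(\sum_{x'}T'(x',y')^{1/\theta}\Big)^\theta .
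\]
Summing over $y$ costs one more factor $D$. The case $\theta=0$
follows by continuity.
\end{IEEEproof}

\begin{lemma}
\label{lem:cut}
For every $b\geq1$ there is an integer $D$ with $\log D=O(L_b)$ and
the following property. Let $s\in\St^k$ and $0\leq i\leq\min(b,k)$.
Put $s'=s_1\cdots s_i$ and $s''=s_{i+\tau_b+1}\cdots s_k$, either of
which may be empty. Then
\begin{gather}
\|\Lambda_s-\Lambda_{s'}-\Lambda_{s''}\|\leq4\log D,\label{eq:additive}\\
\varphi_s(t'+t''-\Delta)\geq\varphi_{s'}(t')+\varphi_{s''}(t'')-\Delta
\label{eq:glue}
\end{gather}
for all $t',t''\in\R$ and $\Delta\geq3\log D$.
\end{lemma}

\begin{IEEEproof}
Relate $x\in\A^k$ to the pair $(x',x'')$ of its restrictions to the
positions of $s'$ and $s''$. Relate $y$ to $(y',y'')$ if
$y=y'\zeta y''$ with $|y'|\leq\ell b$ and $|\zeta|\leq\ell\tau_b$. No
row or column has more than
\[
D=\big\lceil\max\{e^{c_b},\ m^{\tau_b},\ (\ell b+1)(\ell\tau_b+1),\
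(|\B|+1)^{\ell\tau_b}\}\big\rceil
\]
partners. Let $R$ be the joint law of the characters and outputs of
the two retained intervals. By stationarity, Assumption
\ref{ass:source} applies with the same constants to a first interval
of length $i\leq b$. Hence $R$ lies within a factor $e^{c_b}$ of
$P_{s'}\otimes P_{s''}$, entry by entry. The whole string and output
are always related to their two retained parts. So each entry of $P_s$
is at most the sum of the related entries of $R$, and conversely. In
particular,
\begin{equation}
\label{eq:pointwise}
P_s(x,y)\leq D\sum_{(y',y'')\sim y}P_{s'}(x',y')P_{s''}(x'',y''),
\end{equation}
and $P_s\preceq_DP_{s'}\otimes P_{s''}\preceq_DP_s$. Now apply Lemma
\ref{lem:compare} and \eqref{eq:product}.
\end{IEEEproof}

Fix $s\in\St^k$ and take $b=k$ in Lemma \ref{lem:cut}. Write
$\varphi_i'=\varphi_{s'}$ and $\varphi_i''=\varphi_{s''}$ for the cut
at $i$. The next lemma is a converse to \eqref{eq:glue}. It divides
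$\log n$ between the two sides of every cut, in such a way that the
shares change slowly as the cut moves.

\begin{lemma}
\label{lem:path}
There is $\Delta=O(L_k)$ such that, whenever $n$ is an integer with
$q_s(n)>0$ and $t=\log n$, there are numbers
$\lfloor t\rfloor=u_0\geq u_1\geq\cdots\geq u_k=0$ with
$u_i-u_{i+1}\leq\Delta$ for $i<k$ and
\begin{equation}
\label{eq:path}
\varphi_i'(t-u_i-\Delta)+\varphi_i''(u_i-\Delta)\geq\varphi_s(t)-\Delta,
\qquad0\leq i\leq k.
\end{equation}
\end{lemma}

\begin{IEEEproof}
For each $y$, let $B_y\subset\A^k$ consist of $n$ rows with the
largest entries in column $y$ of $P_s$. Under an auxiliary law $\mu$,
draw $\hat Y=y$ with probability $P_s\dn(n,y)/q_s(n)$, and then draw
$\hat W$ uniformly from $B_{\hat Y}$. Let $n_i$ be the number of
words in $B_{\hat Y}$ that share their first $i$ characters with
$\hat W$, and let $j_i=\lfloor\log n_i\rfloor$. Thus
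$n=n_0\geq\cdots\geq n_k=1$.

Given $\hat Y$ and the first $i$ characters of $\hat W$, the character
that comes next has conditional probability $n_{i+1}/n_i$. There are
$m$ characters, so
$\mu(n_{i+1}/n_i<1/(4mk))\leq1/(4k)$. With probability at least $3/4$,
therefore, $j_i-j_{i+1}\leq\log(4mk)+1$ for all $i<k$.

Put $\eta=1/(4(k+1)(k\log m+1))$, and call a pair $(i,j)$
\emph{heavy} if $\mu(j_i=j)\geq\eta$. There are at most $1/(4\eta)$
possible pairs, so with probability at least $3/4$ every pair
$(i,j_i)$ is heavy. Choose an outcome with both properties and let
$u_i$ be its value of $j_i$. It remains to prove \eqref{eq:path} with
$u_i=j$ for an arbitrary heavy pair $(i,j)$.

The set $\mathcal Y$ of columns with
$\mu(j_i=j\mid\hat Y=y)\geq\eta/2$ satisfies
$\mu(\hat Y\in\mathcal Y)\geq\eta/2$. Fix $y\in\mathcal Y$. At least
$\eta n/2$ words of $B_y$ have a prefix of length $i$ with between
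$e^j$ and $e^{j+1}$ completions in $B_y$. The number of these
prefixes is at least
\[
r=\tfrac12\eta ne^{-j-1}.
\]
The column $y$ has at most $D$ partners $(y',y'')$, and
$D(\lceil r/D\rceil-1)<r$. So one of these prefixes, $x'$, satisfies
\[
P_{s'}(x',y')\leq P_{s'}\dn(r/D,y')\quad\text{for all }(y',y'')\sim y.
\]
The completions of $x'$ in $B_y$ have at least $e^j/D$ distinct
restrictions $x''$. By the same count, one completion $x$ satisfies
\[
P_{s''}(x'',y'')\leq P_{s''}\dn(e^j/D^2,y'')
\quad\text{for all }(y',y'')\sim y.
\]
As $x\in B_y$, inequality \eqref{eq:pointwise} gives
\[
P_s\dn(n,y)\leq P_s(x,y)\leq
D\sum_{(y',y'')\sim y}P_{s'}\dn(r/D,y')\,P_{s''}\dn(e^j/D^2,y'').
\]
Summing over $y\in\mathcal Y$, we obtain
\[
\tfrac12\eta\,q_s(n)\leq D^2\,q_{s'}(r/D)\,q_{s''}(e^j/D^2).
\]
Since $\log D$ and $\log(1/\eta)$ are $O(L_k)$, this proves
\eqref{eq:path}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:local}]
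For $\theta\geq0$ and $t\in\R$, put
\[
K(\theta)=\max_{n\geq1}\log\big(n^\theta q_s(n)\big),\qquad
\hat\varphi(t)=\inf_{\theta\geq0}\big(K(\theta)-\theta t\big).
\]
We first compare $K$ with $\Lambda_s$. For a column with ordered
entries $a_1\geq\cdots\geq a_{m^k}$ and $\theta>0$,
\[
\max_nn^\theta a_n\leq\Big(\sum_na_n^{1/\theta}\Big)^\theta
\leq(1+k\log m)^\theta\max_nn^\theta a_n
\leq(2+2k\log m)^\theta\sum_{j:\,1\leq2^j\leq m^k}2^{j\theta}a_{2^j}.
\]
The middle inequality uses $\sum_{n\leq m^k}1/n\leq1+k\log m$. Summing
over columns, and using continuity at $\theta=0$, gives
\[
K(\theta)\leq\Lambda_s(\alpha)\leq K(\theta)+(1+\theta)\Delta',
\qquad\Delta'=O(\log(k+1)).
\]
The left inequality is the upper bound in \eqref{eq:localh}. The right
one gives
\begin{equation}
\label{eq:envelope}
\hat\varphi(t)\geq h_{\Lambda_s}(t+\Delta')-\Delta'.
\end{equation}

Choose $\Delta=O(L_k)$, with $\Delta\geq1$, large enough for both
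\eqref{eq:glue} and Lemma \ref{lem:path}. We claim that
\begin{equation}
\label{eq:claim}
\varphi_s(t-4\Delta)\geq\hat\varphi(t+4\Delta)-4\Delta
\quad\text{for all }t>0.
\end{equation}
Let $n_{\max}$ be the largest integer with $q_s(n_{\max})>0$. If
$t>\log n_{\max}$, the right side is $-\infty$, since
$K(\theta)\leq\theta\log n_{\max}$. Otherwise consider the least
concave majorant of the points $(\log n,\log q_s(n))$,
$1\leq n\leq n_{\max}$. It is piecewise linear and non-increasing, and
$t$ lies between two consecutive vertices $t_-=\log n_-$ and
$t_+=\log n_+$. If $-\theta$ is the slope between them, the line
$\gamma(w)=K(\theta)-\theta w$ satisfies
\[
\gamma(t_\pm)=\varphi_s(t_\pm),\qquad
\gamma\geq\varphi_s\ \text{ and }\ \gamma\geq\hat\varphi\ \text{ on }\R.
\]
Here we used
$\varphi_s(w)\leq\gamma(\log\lceil e^w\rceil)\leq\gamma(w)$.

Let $(u_i)$ and $(v_i)$ be the sequences given by Lemma \ref{lem:path}
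for $n_-$ and $n_+$, and put $w_i=t_--u_i+v_i$. Then $|w_0-t_+|<1$,
$w_k=t_-$ and $|w_{i+1}-w_i|\leq\Delta$. Hence $|w_i-t|\leq\Delta$ for
some $i$. At this cut, join the left share of each of $t_-,t_+$ to the
right share of the other. By \eqref{eq:glue},
\begin{align*}
\varphi_s(w_i-3\Delta)&\geq
\varphi_i'(t_--u_i-\Delta)+\varphi_i''(v_i-\Delta)-\Delta,\\
\varphi_s(t_-+t_+-w_i-3\Delta)&\geq
\varphi_i'(t_+-v_i-\Delta)+\varphi_i''(u_i-\Delta)-\Delta.
\end{align*}
By \eqref{eq:path}, the right sides add up to at least
$\gamma(t_-)+\gamma(t_+)-4\Delta$. The second left side is at most
$\gamma(t_-+t_+-w_i-3\Delta)$. Since $\gamma$ is affine,
\[
\varphi_s(w_i-3\Delta)\geq\gamma(w_i+3\Delta)-4\Delta.
\]
Both $\varphi_s$ and $\gamma$ are non-increasing, so
$\varphi_s(t-4\Delta)\geq\gamma(t+4\Delta)-4\Delta$, which proves
\eqref{eq:claim}.

Taking $t=\log n+4\Delta$ in \eqref{eq:claim} and using
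\eqref{eq:envelope}, we get
\[
\log q_s(n)\geq h_{\Lambda_s}(\log n+8\Delta+\Delta')-4\Delta-\Delta'.
\]
This implies the lower bound in \eqref{eq:localh} once
$CL_k\geq8\Delta+\Delta'$.
\end{IEEEproof}

\subsection{Random states}

We next identify the statistic of the states that takes the place of
$N_k/k$. Let $\cM$ be the compact set of shift-invariant probability
measures on $\St^{\mathbb N}$, with the weak topology. For
$s\in\St^k$, let $\nu_s\in\cM$ give mass $1/k$ to each of the $k$
shifts of the periodic sequence $sss\cdots$.

\begin{proposition}
\label{prop:limit}
Under Assumption \ref{ass:source}, for every $\nu\in\cM$ the limit
\[
\Lambda_\nu=\lim_{k\to\infty}\frac1kE_\nu\big(\Lambda_{S_1\cdots S_k}\big)
\]
exists in norm. The map $\nu\mapsto\Lambda_\nu$ is affine and
continuous, and
\begin{equation}
\label{eq:uniform}
\lim_{k\to\infty}\ \max_{s\in\St^k}\big\|k^{-1}\Lambda_s-\Lambda_{\nu_s}\big\|=0.
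\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $b$, let $d=b+\tau_b$, and put
$\Lambda^b_\nu=d^{-1}E_\nu(\Lambda_{S_1\cdots S_b})$. This is affine
and continuous in $\nu$. Errors below are measured in norm, and those
written $O_b$ may depend on $b$ but not on $k$, $s$ or $\nu$.

Let $k$ be large, $s\in\St^k$ and $1\leq r\leq d$. By
\eqref{eq:additive}, with $d$ in place of $b$ and $i=r$, removing the
first $r+\tau_d$ states changes $\Lambda_s$ by $O_b(1)$. Now apply
\eqref{eq:additive} repeatedly with parameter $b$ and $i=b$, until
fewer than $d$ states remain. This splits off blocks of length $b$
that start $d$ positions apart, with an error $O(L_b)$ for each. The
remainder contributes $O_b(1)$. As $r$ ranges over $1,\ldots,d$, all
but $O_b(1)$ of the windows of length $b$ in $s$ occur as a block
exactly once. Averaging over $r$ gives
\begin{equation}
\label{eq:blocks}
\|k^{-1}\Lambda_s-\Lambda^b_{\nu_s}\|\leq O(L_b/b)+O_b(1/k).
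\end{equation}
If $s$ is drawn from $\nu$, the mean of $\Lambda^b_{\nu_s}$ is
$\Lambda^b_\nu+O_b(1/k)$. So a bound of the same form holds for
$\|k^{-1}E_\nu(\Lambda_{S_1\cdots S_k})-\Lambda^b_\nu\|$. Since
$L_b/b\to0$, the sequence defining $\Lambda_\nu$ is Cauchy, and
$\sup_\nu\|\Lambda_\nu-\Lambda^b_\nu\|=O(L_b/b)$. The limit is
therefore affine and continuous, and \eqref{eq:uniform} follows from
\eqref{eq:blocks}.
\end{IEEEproof}

The set $\cL=\{\Lambda_\nu:\nu\in\cM\}$ is thus compact and convex.
Each $\Lambda\in\cL$ is convex and non-decreasing, and
$\Lambda^*=\infty$ outside $[0,\log m]$.

\begin{assumption}
\label{ass:noise}
As $k\to\infty$, the random functions $\Lambda_{\nu_S}$ satisfy an LDP
in $\cL$ with some rate function $J$.
\end{assumption}

By the contraction principle, this holds for every source and channel
under consideration if $\nu_S$ satisfies an LDP in $\cM$, that is, if
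the states satisfy a process-level LDP. With $I_S$ the rate function of
the latter, $J(\Lambda)=\inf\{I_S(\nu):\Lambda_\nu=\Lambda\}$, which is
convex if $I_S$ is. Examples include irreducible finite Markov chains
\cite[Sec.~6.5]{DZ98}, their functions, and finite mixtures of these.
Deterministic sequences with $\nu_S\to\nu$ are also included, and
hence so is almost every realization of a stationary ergodic state
process.

\begin{theorem}
\label{thm:ldp}
Under Assumptions \ref{ass:source} and \ref{ass:noise},
$\{k^{-1}\log G_k\}$ satisfies an LDP with rate function
\begin{equation}
\label{eq:rate}
I(x)=\inf_{\Lambda\in\cL}\big(\Lambda^*(x)+J(\Lambda)\big).
\end{equation}
For every $\alpha\in\R$ its sCGF exists and equals
\begin{equation}
\label{eq:scgf}
\Lambda_{NG}(\alpha):=\lim_{k\to\infty}\frac1k\log E(G_k^\alpha)
=\sup_{\Lambda\in\cL}\big(\Lambda(\alpha)-J(\Lambda)\big)
=\lim_{k\to\infty}\frac1k\log E\big(e^{\Lambda_S(\alpha)}\big).
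\end{equation}
If $J$ is convex, then $I$ is convex and $I=\Lambda_{NG}^*$. If the
states are deterministic and $\nu_S\to\nu$, then $I=\Lambda_\nu^*$ and
$\Lambda_{NG}=\Lambda_\nu$.
\end{theorem}

\begin{IEEEproof}
Fix $x\in[0,\log m]$ and $\Lambda\in\cL$, and put
\[
p_k(\epsilon)=P\big(|k^{-1}\log G_k-x|<\epsilon,\
\|\Lambda_{\nu_S}-\Lambda\|<\epsilon\big).
\]
We show that the upper and lower limits of $k^{-1}\log p_k(\epsilon)$
both tend, as $\epsilon\downarrow0$, to
$x+h_\Lambda(x)-J(\Lambda)=-\Lambda^*(x)-J(\Lambda)$.

For the upper bound, fix $\alpha\geq-1$. If $k$ is large and
$\|\Lambda_{\nu_s}-\Lambda\|<\epsilon$, then
$\|\Lambda_s-k\Lambda\|\leq2\epsilon k$ by \eqref{eq:uniform}. At most
$e^{k(x+\epsilon)}$ integers $n$ satisfy $|k^{-1}\log n-x|<\epsilon$,
and for each of them \eqref{eq:localh} gives
\[
k^{-1}\log q_s(n)\leq\Lambda(\alpha)+2\epsilon(1+\theta)-\theta(x-\epsilon).
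\]
Assumption \ref{ass:noise} and the lower semicontinuity of $J$ now
yield
\[
\lim_{\epsilon\downarrow0}\limsup_{k\to\infty}\frac1k\log p_k(\epsilon)
\leq x+\Lambda(\alpha)-\theta x-J(\Lambda).
\]
Take the infimum over $\alpha$.

For the lower bound, suppose first that $x>0$, and let
$0<4\delta<\min(x,\epsilon)$. Take $k$ so large that
$CL_k\leq\delta k$ and the maximum in \eqref{eq:uniform} is at most
$\delta$. If $\|\Lambda_{\nu_s}-\Lambda\|<\delta$ and
$n\leq e^{k(x-3\delta)}$, then \eqref{eq:localh} and \eqref{eq:stable}
give
\[
k^{-1}\log q_s(n)\geq h_\Lambda(k^{-1}\log n+3\delta)-3\delta
\geq h_\Lambda(x)-3\delta.
\]
For large $k$, the interval $(e^{k(x-4\delta)},e^{k(x-3\delta)}]$
contains at least $e^{k(x-4\delta)}$ integers. Hence
\[
\liminf_{k\to\infty}\frac1k\log p_k(\epsilon)\geq
x+h_\Lambda(x)-7\delta-J(\Lambda),
\]
and we let $\delta\downarrow0$. If $x=0$, take $0<\delta<\epsilon$ and
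use only $n=1$, for which
$\log q_s(1)=\Lambda_s(-1)\geq k(\Lambda(-1)-2\delta)\geq
k(h_\Lambda(0)-2\delta)$.

The space $[0,\log m]\times\cL$ is compact. By
\cite[Theorem~4.1.11]{DZ98}, the pair $(k^{-1}\log G_k,\Lambda_{\nu_S})$
therefore satisfies an LDP with rate function
$\Lambda^*(x)+J(\Lambda)$. Contraction gives \eqref{eq:rate}.
Varadhan's lemma \cite[Theorem~4.3.1]{DZ98} and
$\Lambda^{**}=\Lambda$ give the first formula in \eqref{eq:scgf}.
Varadhan's lemma for the continuous map
$\Lambda\mapsto\Lambda(\alpha)$, together with \eqref{eq:uniform},
gives the second.

Finally, $(x,\Lambda)\mapsto\Lambda^*(x)$ is a supremum of linear
functions and so is jointly convex. If $J$ is convex, it follows that
$I$ is convex. Being lower semicontinuous, it then equals
$\Lambda_{NG}^*$. For deterministic states with $\nu_S\to\nu$, $J$
vanishes at $\Lambda_\nu$ and is infinite elsewhere.
\end{IEEEproof}

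For i.i.d.\ characters on the erasure channel,
$\Lambda_S=N_k\Lambda_G$ and $\Lambda_{\nu_S}=(N_k/k)\Lambda_G$. Any
LDP for $\{N_k/k\}$ then implies Assumption \ref{ass:noise}. Moreover
$(y\Lambda_G)^*(x)=y\Lambda_G^*(x/y)$, read at $y=0$ as $0$ if $x=0$
and $\infty$ otherwise. So \eqref{eq:rate} and \eqref{eq:scgf} reduce
to the two formulas of Proposition \ref{prop:old}, whether or not
$I_N$ is convex.

In \cite{CD13,CDCM13} the LDP is used to motivate the approximation
$P(G_k=n)\approx n^{-1}\exp(-kI(k^{-1}\log n))$. An LDP alone allows
errors of size $e^{o(k)}$. When all the noise is included in
$\{U_i\}$, so that there is a single state, Theorem \ref{thm:local}
gives much more.

\begin{corollary}
\label{cor:poly}
Suppose that $|\St|=1$ and that Assumption \ref{ass:source} holds with
$L_k=O(\log(k+1))$. Let $x_{\max}=\sup\{x:I(x)<\infty\}$. For every
$x_0<x_{\max}$ there is $C_0$ such that, for all large $k$ and all
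integers $1\leq n\leq e^{kx_0}$,
\[
k^{-C_0}\leq
\frac{P(G_k=n)}{n^{-1}\exp\big(-kI(k^{-1}\log n)\big)}
\leq k^{C_0}.
\]
\end{corollary}

\begin{IEEEproof}
Here $\cL$ has a single element $\Lambda$, and $I=\Lambda^*$. Write
$\Lambda_{(k)}$ for $\Lambda_s$ when $s$ has length $k$. Set $k_0=k\geq3$
and $k_{j+1}=2k_j+\tau_{k_j}$. By \eqref{eq:additive},
$\|\Lambda_{(k_{j+1})}-2\Lambda_{(k_j)}\|=O(\log k_j)$. Since
$\|\Lambda_{(k_j)}\|\leq k_j\log m$,
\[
\Big\|\frac{\Lambda_{(k_{j+1})}}{k_{j+1}}-\frac{\Lambda_{(k_j)}}{k_j}\Big\|
=O\Big(\frac{\log k_j}{k_j}\Big).
\]
As $k_j\geq2^jk$, summing over $j$ gives
\begin{equation}
\label{eq:speed}
\|\Lambda_{(k)}-k\Lambda\|=O(\log k).
\end{equation}
By \eqref{eq:localh} and \eqref{eq:stable}, there is
$\delta=O(k^{-1}\log k)$ such that, with $x=k^{-1}\log n$,
\[
h_\Lambda(x+\delta)-\delta\leq k^{-1}\log P(G_k=n)\leq h_\Lambda(x-\delta)+\delta.
\]
The concave function $h_\Lambda$ is constant on $(-\infty,0]$ and
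finite on $(-\infty,x_{\max})$. It is therefore Lipschitz on
$(-\infty,x_1]$ for any $x_1\in(x_0,x_{\max})$. The result follows from
\eqref{eq:h}.
\end{IEEEproof}

\section{Examples}

\subsection{Markov characters on the erasure channel}

Let $\{X_i\}$ be a stationary irreducible aperiodic Markov chain with
transition matrix $\Pi$ and marginal $\pi$. Fix $\alpha>-1$. Let
$\Pi_\theta$ have entries $\Pi(a,a')^{1/\theta}$, and let $\rho$
denote spectral radius. When everything is erased, the sCGF is
$\Lambda_G(\alpha)=\theta\log\rho(\Pi_\theta)$ \cite{MS04,PS04}. For
$j\geq0$, put
\[
A_j(a,a')=\big(\Pi_\theta^{j+1}(a,a')\big)^\theta,\quad
f_j(a)=\Big(\sum_{a'}\pi(a')^{1/\theta}\Pi_\theta^j(a',a)\Big)^\theta,\quad
g_j(a)=\Big(\sum_{a'}\Pi_\theta^j(a,a')\Big)^\theta.
\]
Consider the pattern $s=1^{j_0}01^{j_1}0\cdots01^{j_r}$, with $r\geq1$
received characters. The sum over the erased characters factorizes
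across the runs of erasures, so
\begin{equation}
\label{eq:runs}
e^{\Lambda_s(\alpha)}=f_{j_0}^{\top}A_{j_1}\cdots A_{j_{r-1}}\,g_{j_r}.
\end{equation}
The periodic pattern that retains every $d$th character therefore has
$\Lambda_\nu(\alpha)=d^{-1}\log\rho(A_{d-1})$. A single burst that
erases a proportion $y$ of the string has $\Lambda_\nu=y\Lambda_G$,
because $\nu$ is then a mixture of the two constant sequences and
$\Lambda_\nu$ is affine in $\nu$.

\begin{proposition}
\label{prop:markov}
For a stationary irreducible aperiodic Markov source on the erasure
channel, the following hold.
\begin{enumerate}
\item $\Lambda_\nu$ depends on $\nu\in\cM$ only through the erasure
probability $\nu(S_1=1)$ if and only if the characters are i.i.d.
\item If the erasures form a stationary Markov chain on $\{0,1\}$ with
positive transition probabilities $Q_{\sigma\sigma'}$, then for
$\alpha>-1$, $\Lambda_{NG}(\alpha)$ is the unique
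$\lambda>\lambda_0:=\log Q_{11}+\Lambda_G(\alpha)$ with
$\rho(M(\lambda))=1$, where
\[
M(\lambda)=Q_{00}e^{-\lambda}A_0+
\sum_{j\geq1}Q_{01}Q_{11}^{j-1}Q_{10}\,e^{-(j+1)\lambda}A_j.
\]
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
1) The i.i.d.\ case was treated above. Conversely, comparing the
periodic pattern with a burst of the same proportion gives
$\log\rho(A_{d-1})=(d-1)\Lambda_G(\alpha)$ for all $d\geq2$ and
$\alpha>-1$. At $\alpha=0$ we have $A_{d-1}=\Pi^d$, whose Perron root
is simple, with left and right eigenvectors $\pi$ and $\mathbf 1$.
Differentiating there gives, with $H$ denoting Shannon entropy,
\[
H(X_1,\ldots,X_{d-1}\mid X_0,X_d)=(d-1)H(X_1\mid X_0).
\]
By the chain rule, the left side is $dH(X_1\mid X_0)-H(X_d\mid X_0)$.
Thus $H(X_d\mid X_0)=H(X_1\mid X_0)$ for all $d$. Letting $d\to\infty$
gives $H(X_1)=H(X_1\mid X_0)$, so the chain is i.i.d.

2) By the Perron--Frobenius theorem, the entries of $f_j$, of $g_j$
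and, for large $j$, of $A_j$ are within constant factors of
$e^{j\Lambda_G(\alpha)}$. Hence $M(\lambda)$ is finite and positive for
$\lambda>\lambda_0$, and on that range $\rho(M(\lambda))$ decreases
continuously and strictly from $\infty$ to $0$. For
$\lambda>\lambda_0$, consider
$\sum_ke^{-k\lambda}E(e^{\Lambda_S(\alpha)})$. The fully erased
patterns make a finite contribution. By \eqref{eq:runs}, the others
contribute $\sum_{r\geq1}f^\top M(\lambda)^{r-1}g$ for some finite
positive vectors $f$ and $g$. So the series converges exactly when
$\rho(M(\lambda))<1$. By \eqref{eq:scgf}, its abscissa of convergence
is $\Lambda_{NG}(\alpha)$.
\end{IEEEproof}

Take the symmetric binary chain that changes character with
probability $\epsilon\in(0,1)$, and put
$\kappa=2\sqrt{\epsilon(1-\epsilon)}$. At $\alpha=1$ we have
$\Lambda_G(1)=\log(1+\kappa)$, and each row of $A_j$ sums to
$((1+\kappa)^{j+1}+(1-\kappa)^{j+1})/2$. For independent erasures of
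probability $p\in(0,1)$, the equation $\rho(M(\lambda))=1$ becomes
$w^2-(1+p)w+p(1-\kappa^2)=0$ with $w=e^\lambda>p(1+\kappa)$. Therefore
\[
\lim_{k\to\infty}\frac1k\log E(G_k)
=\log\frac{1+p+\sqrt{(1-p)^2+4p\kappa^2}}{2}.
\]
At $\kappa=1$ this is $\log(1+p)$, the value in \cite{CDCM13} for
uniform bits.

In \cite{CDCM13}, a channel with fewer erasures on average can give
higher average guesswork because the number of erasures fluctuates.
With memory, this happens even between two deterministic channels. Let
$\epsilon=0.1$, so that $\kappa=0.6$. Erasing every second character
gives the growth rate $\frac12\log1.36\approx0.154$. A single burst
covering only $35\%$ of the string gives $0.35\log1.6\approx0.165$.

Bursts are not always the harder case. Let $\A=\{0,1,2,3\}$, with
$\Pi(0,a)=1/4$ for all $a$ and $\Pi(a,0)=1$ for $a\neq0$. At
$\alpha=1$ we have $\rho(\Pi_2)=3/2$, so a burst covering half of the
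string gives the growth rate $\log(3/2)$. Since $A_1(0,0)=(7/4)^2$,
erasing every second character gives at least $\log(7/4)$. Which of
these two schedules a friendly jammer should prefer depends on the
source.

\subsection{Deletions and outages}

Let $U_i=(X_i,V_i)$, where $V_i\in\{0,1\}$. Let the channel have one
state, and let it emit $X_i$ if $V_i=0$ and nothing if $V_i=1$. This
is a deletion channel. Suppose that $\{U_i\}$ is $\psi$-mixing, as it
is for an irreducible aperiodic Markov source with independent i.i.d.\
deletions. Theorem \ref{thm:ldp} gives an LDP with a convex rate
function, and Corollary \ref{cor:poly} applies. We have no closed form
for the sCGF, but by \eqref{eq:speed} the finite sum
$k^{-1}\Lambda_{(k)}$ approximates it in norm with error
$O(k^{-1}\log k)$. The same statements hold if the channel emits $?$
when $V_i=1$, which allows erasures that are correlated with the
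string.

The rate function in Theorem \ref{thm:ldp} need not be convex. Suppose
that uniform i.i.d.\ bits are either all received or all erased, each
with probability $1/2$. Then $I(0)=0$ and $I(x)=\log2-x$ for
$0<x\leq\log2$. The sCGF is $\max(0,\alpha\log2)$, which is not
differentiable at $0$, so the hypotheses of both \cite{CDCM13} and
\cite{Li19} fail.

\subsection{The accuracy of Theorem \ref{thm:local}}

Take i.i.d.\ bits with $P(X_1=1)=1/4$, all erased, and let $H$ be
their entropy. For $k$ divisible by $4$, let
$n=\sum_{j\leq k/4}\binom kj$. By Stirling's formula,
$\log n=kH-\frac12\log k+O(1)$, while $P(G_k=n)=e^{-kH}$. Hence
$nP(G_k=n)=O(k^{-1/2})$. The function $\Lambda_G^*$ vanishes to second
order at $H$, so $\Lambda_s^*(\log n+\delta_k)\to0$ whenever
$\delta_k=O(\log k)$. The lower bound in \eqref{eq:local} therefore
becomes false if $CL_k$ is replaced by any $o(\log k)$ sequence.

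The shift in the argument of $\Lambda_s^*$ is also necessary. For the
same source and $n=2^k$, the probability is $4^{-k}$, whereas the upper
bound in \eqref{eq:local} is $(\sqrt3/4)^k$. This also shows that
Corollary \ref{cor:poly} cannot be extended to $x_0=x_{\max}$.

\section{Conclusions}

For sources that satisfy Assumption \ref{ass:source}, the conditional
R\'enyi entropies at a given length determine the guesswork
distribution at that length, for every sequence of channel states, up
to factors $e^{O(L_k)}$ in the probability and in the number of
guesses. An LDP follows whenever the states satisfy Assumption
\ref{ass:noise}. The composition formula of \cite{CDCM13} persists,
with the proportion of erasures replaced by an affine function of the
empirical distribution of state patterns. Among irreducible aperiodic
Markov sources, that replacement is needed in every case except the
i.i.d.\ one.

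The examples raise a design question. By continuity and compactness,
among stationary erasure laws with a given erasure probability there
is one that maximizes $\Lambda_\nu(1)$. We do not know how to describe
it for a general Markov source. Periodic and reducible sources, and
jammers whose states react to the characters already sent, are also
left open.

\end{document}
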